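# Gromov–Wasserstein Marginal Penalization on a Compact Manifold Has No Convergence Rate Unless the Manifold Is Blaschke

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beier, Piening, Beinert and Steidl align two metric measure spaces in a compact target $Z$ by a transport problem whose marginals carry a Gromov–Wasserstein penalty of weight $\lambda$. For inputs that embed isometrically into $Z$, they prove convergence to the embedded Wasserstein distance as $\lambda\to\infty$. We study on which compact connected Riemannian targets this convergence has a rate, allowing the constant to depend on the inputs.

If $Z$ has a boundary, or if its injectivity radius is smaller than its diameter, then inputs with smooth densities can make the convergence slower than any prescribed rate. This includes the square and the flat torus. On compact rank one symmetric spaces, the optimal values converge polynomially. The best exponent is $1/3$ on $\mathbb S^n$ and $\mathbb{RP}^n$, $n\ge2$, but at most $1/(2^{n+1}-1)$ on $\mathbb{CP}^n$. These cases exhaust all such targets in dimension two and in odd dimensions, and in all dimensions given the recently announced proof of the Blaschke conjecture. Among these targets, the convergence is uniform in the inputs only on round spheres.

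## 1. Introduction

Datasets without a common ground metric can be compared after placing both in a reference space. The embedded Wasserstein distance $\mathrm{EW}$ does this with exact isometries. Its relaxation $\mathrm{EW}_\lambda$, due to Beier et al. (2025), permits distortion and charges for it by a Gromov–Wasserstein (GW) penalty. The relaxation is defined for every compact reference space, and it converges to $\mathrm{EW}$ whenever the latter is defined. This paper shows that the convergence can be quantified only on very special manifolds, see Table 1.

| Target manifold | Uniform in the inputs | Best exponent $\alpha$ in $O(\lambda^{-\alpha})$ |
|---|---|---|
| $\mathbb S^n$, $n\ge2$ | yes | $1/3$ |
| $\mathbb{RP}^n$, $n\ge2$ | no | $1/3$ |
| $\mathbb{CP}^n$, $n\ge2$ | no | between $9^{-(n+1)^4}$ and $1/(2^{n+1}-1)$ |
| $\mathbb{HP}^n$, $n\ge2$, and $\mathbb{OP}^2$ | no | in $(0,1/3]$ |
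| with boundary, or with $\operatorname{inj}<\operatorname{diam}$ | no | no rate of any kind |

*Table 1. Convergence of $\mathrm{EW}_\lambda^2$ to $\mathrm{EW}^2$ for isometrically embeddable inputs.*

### 1.1. Previous Work

**Embedded Wasserstein Distances.** In Euclidean space, $\mathrm{EW}$ is the Wasserstein Procrustes distance (Grave et al., 2019; Salmona et al., 2023). Beier et al. (2025) extend it to compact targets. Their Proposition 3.1 gives the metric property for inputs whose support is isometric to the whole target. Their Proposition 3.4 gives the limit $\lambda\to\infty$ by compactness, without a rate. We are not aware of earlier work on which targets admit one.

**Stability of Isometries.** Almost isometric maps on bounded Euclidean sets are close to isometries with a square root loss (Alestalo et al., 2001). Mémoli (2008) proves related comparisons for Gromov–Hausdorff and GW distances. Sverdlov et al. (2025) show that the square root is sharp for point clouds, using the Powers–Størmer inequality and the bending of a flat configuration. We borrow both ideas, and the exponent $1/3$ on spheres follows directly from them. Cuesta & Wolf (2018) study almost isometries defined on a whole complex projective space, whereas we need arbitrary subsets.

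Our example in $\mathbb{CP}^n$ adapts the repeated squaring behind the higher-order mechanisms of Tarnai (1989), see also Gortler et al. (2025). In those frameworks only selected distances are prescribed. Here all of them are.

**Special Geometries.** A closed manifold whose injectivity radius equals its diameter is called *Blaschke*. The Blaschke conjecture asserts that it is a compact rank one symmetric space (CROSS), that is, a sphere or a projective space with its standard metric, up to scale. This is classical in dimension two and in odd dimensions (Besse, 1978; McKay, 2013). A proof in all dimensions is announced in a preprint (OpenAI, 2026), which we use only in the last sentence of Proposition 4.3. Spaces in which all partial isometries extend are discussed by Lebedeva & Petrunin (2022).

### 1.2. Contribution

For isometrically embeddable inputs, we prove the following.

1. On every compact connected Riemannian manifold that is not Blaschke, the values and the minimizers of $\mathrm{EW}_\lambda$ can converge arbitrarily slowly.
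2. On every CROSS, the values converge polynomially, with an exponent independent of the inputs.
3. On $\mathbb{CP}^n$, two uniform measures on $2n+2$ points force this exponent to be exponentially small in $n$.
4. For any compact metric target, uniform convergence is equivalent to the triangle inequality for $\mathrm{EW}$. Both hold exactly when all partial isometries extend.

The proofs are collected in Appendix A.

## 2. Embedded Distances and Their Gap

Let $(Z,d)$ be a compact metric space of diameter $D$, and let $\mathrm W$ be the Wasserstein-2 distance on $\mathcal P(Z)$. An *isometry* $X\hookrightarrow Z$ is a distance-preserving map, not necessarily onto. Isometries $Z\hookrightarrow Z$ are automatically onto and form a compact group $\operatorname{Iso}(Z)$.

An *mm-space* $\mathbb X=(X,d_X,\xi)$ is a compact metric space with a probability measure of full support. We call it *admissible* if there is an isometry $X\hookrightarrow Z$. A measure $\mu\in\mathcal P(Z)$ also stands for the mm-space $(\operatorname{supp}\mu,d,\mu)$. With $\Pi$ denoting sets of transport plans, put
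$$
\mathrm{GW}^2(\mathbb X,\mu)=\min_{\gamma\in\Pi(\xi,\mu)}G(\gamma),\qquad
G(\gamma)=\iint\big(d_X(x,x')-d(z,z')\big)^2\,\mathrm d\gamma(x,z)\,\mathrm d\gamma(x',z').
$$
This is a metric on isomorphism classes, and $\mathrm{GW}(\mu,\nu)\le2\,\mathrm W(\mu,\nu)$ (Mémoli, 2011). For admissible $\mathbb X_1,\mathbb X_2$, define
$$
\begin{aligned}
\mathrm{EW}(\mathbb X_1,\mathbb X_2)&=\min_{I_i\colon X_i\hookrightarrow Z}\mathrm W(I_{1,\sharp}\xi_1,I_{2,\sharp}\xi_2),\\
\mathrm{EW}^2_\lambda(\mathbb X_1,\mathbb X_2)&=\min_{\mu_1,\mu_2\in\mathcal P(Z)}\mathrm W^2(\mu_1,\mu_2)+\lambda\sum_{i=1}^2\mathrm{GW}^2(\mathbb X_i,\mu_i).
\end{aligned}
$$
Beier et al. (2025) show that both minima are attained and that the *gap*
$$
\Delta_\lambda=\mathrm{EW}^2(\mathbb X_1,\mathbb X_2)-\mathrm{EW}_\lambda^2(\mathbb X_1,\mathbb X_2)\ge0
$$
tends to zero. A *rate* is a positive function $r$ with $r(\lambda)\to0$ as $\lambda\to\infty$. We say that $Z$ *admits the rate* $r$ if $\Delta_\lambda=O(r(\lambda))$ for every admissible pair, where the constant may depend on the pair.

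Lower bounds on the gap carry over to minimizers. Let $\pi_\lambda$ and $\pi$ be optimal plans between measures realizing $\mathrm{EW}_\lambda$ and $\mathrm{EW}$, respectively. Since $d^2$ is $3D$-Lipschitz for the $\ell^2$ product metric on $Z\times Z$,
$$
\Delta_\lambda\le\int d^2\,\mathrm d(\pi-\pi_\lambda)\le3D\,\mathrm W(\pi_\lambda,\pi).
$$

A *target manifold* is a compact connected smooth Riemannian manifold of positive dimension with its length metric. Boundary and corners are allowed.

## 3. Targets Without a Rate

Our main construction uses a segment that only just fits into the target. Its main mass is pulled towards a position in which its far end no longer fits. An isometry must respect the far end however light it is, while the penalty sees it only through its mass.

**Proposition 3.1.** *Let $Z$ be a target manifold that has nonempty boundary, or is closed with $\operatorname{inj}Z<\operatorname{diam}Z$. Then there are $L>0$ and $\nu\in\mathcal P(Z)$ with smooth positive density such that the following holds. For every rate $r$, there is $\xi\in\mathcal P([0,L])$ with smooth density, positive on $[0,L)$, such that*
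$$
\mathbb X_1=([0,L],|\cdot|,\xi),\qquad\mathbb X_2=(Z,d,\nu)
$$
*are admissible and $\Delta_\lambda\ge r(\lambda)$ for all sufficiently large $\lambda$.*

Applying this to $\sqrt r$ shows that $Z$ admits no rate $r$. The proposition covers the square and the torus, which Beier et al. (2025) discretize in their experiments. It also covers small closed balls in the Wasserstein manifold of nondegenerate Gaussians (Takatsu, 2011).

## 4. Targets With a Polynomial Rate

On a CROSS, light parts of an input cannot destroy polynomial convergence. The reason is that such a space is cut out by quadratic equations.

Rescaling $d$ only multiplies $\Delta_\lambda$ by a constant. We may therefore identify $\mathbb S^n$ with the unit sphere in $\mathbb R^N$, $N=n+1$, where $\langle z,z'\rangle=\cos d(z,z')$. We identify a projective space with the idempotents of trace one in the space $\mathbb R^N$ of Hermitian matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$. Then $\langle z,z'\rangle=\cos^2d(z,z')$ and $D=\pi/2$, see Cohn et al. (2016). For $\mathbb{CP}^n$, we have $N=(n+1)^2$.

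**Proposition 4.1.** *Let $Z\subset\mathbb R^N$ be a CROSS. Put $R=2$ for $\mathbb S^n$ and $\mathbb{RP}^n$, and $R=4\cdot9^{N^2-1}$ otherwise. For every admissible $\mathbb X$, there is a constant $C$ with*
$$
\min_{I\colon X\hookrightarrow Z}\mathrm W(I_\sharp\xi,\mu)\le C\,\mathrm{GW}(\mathbb X,\mu)^{1/R}\qquad\text{for all }\mu\in\mathcal P(Z).\tag{1}
$$
*Consequently, $Z$ admits the rate $\lambda^{-1/(2R-1)}$. On $\mathbb S^n$, the constants depend only on $n$.*

The exponent is sharp on spheres and real projective spaces of dimension at least two. On complex projective spaces, it has to decay at least exponentially with the dimension.

**Proposition 4.2.** *In each of the following cases, there are $c>0$ and a fixed admissible pair with uniform measures such that the bound holds for all sufficiently large $\lambda$.*

1. *If $Z$ is a closed target manifold of dimension at least two, then $\Delta_\lambda\ge c\,\lambda^{-1/3}$ for two spaces with three points each.*
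2. *If $Z=\mathbb{CP}^n$, then $\Delta_\lambda\ge c\,\lambda^{-1/(2^{n+1}-1)}$ for two spaces with $2n+2$ points each.*

For example, two sets of $22$ points in $\mathbb{CP}^{10}$ rule out every exponent larger than $1/2047$. Combining Propositions 3.1 and 4.1 with the results on the Blaschke conjecture quoted in Section 1.1 gives the following classification.

**Proposition 4.3.** *A target manifold that admits a rate is a Blaschke manifold. In dimension two and in odd dimensions, a target manifold admits a rate if and only if it is a round sphere or a round real projective space. Given the metric Blaschke theorem announced by OpenAI (2026), a target manifold of any dimension admits a rate if and only if it is a CROSS.*

## 5. Uniform Convergence and the Triangle Inequality

So far, constants could depend on the inputs. To choose $\lambda$ before seeing the data, one needs uniform convergence. The space $Z$ is *all-set-homogeneous* if every isometry from a subset of $Z$ into $Z$ extends to an element of $\operatorname{Iso}(Z)$.

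**Proposition 5.1.** *For a compact metric space $Z$, the following are equivalent.*

1. *$Z$ is all-set-homogeneous.*
2. *$\mathrm{EW}$ is a metric on the isomorphism classes of all admissible spaces.*
3. *On admissible spaces, $\mathrm{EW}$ satisfies the triangle inequality up to a constant factor.*
4. *$\Delta_\lambda\to0$ uniformly over all admissible pairs.*

*A target manifold has these properties if and only if it is a round sphere.*

In particular, $\mathbb{RP}^2$ has the same optimal exponent as $\mathbb S^2$. Yet on $\mathbb{RP}^2$, the worst gap over all admissible pairs stays above a positive constant for every $\lambda$.

## 6. Conclusion

For general admissible inputs, the limit theorem of Beier et al. (2025) cannot be given a rate on any target manifold that is not Blaschke. Their metric property extends to all admissible inputs on no target manifold other than a round sphere. We leave open the exact exponents of the complex, quaternionic and octonionic projective spaces. Our upper bounds concern the optimal values, and we claim no rates for the optimal plans.

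## A. Proofs

We begin with two standard facts.

**Lemma A.1.** *Let $f$ be a smooth immersion of a neighborhood of $v_0\in\mathbb R^k$ into the interior of a Riemannian manifold $M$. On every sufficiently small closed ball $B$ around $v_0$, the function $H(v,w)=d_M^2(f(v),f(w))$ is smooth, and*
$$
\partial_tH\big((1-t)v+tw,w\big)\big|_{t=0}\le-H(v,w)<0\qquad\text{for distinct }v,w\in B.
$$

*Proof.* The squared distance is smooth near the diagonal. The Hessian of $H$ in $v$ at $(v_0,v_0)$ is twice the pulled-back metric. Hence $H(\cdot,w)$ is strictly convex on a small ball $B$ for all $w\in B$. It is nonnegative and vanishes at $w$, which gives both inequalities. $\square$

**Lemma A.2.** *Every compactly supported $\gamma\in\mathcal P(\mathbb R^N\times\mathbb R^N)$ satisfies*
$$
\min_{Q\in\mathrm O(N)}\int|Qx-z|^2\,\mathrm d\gamma\le\sqrt{2N}\,\Big(\iint\big(\langle x,x'\rangle-\langle z,z'\rangle\big)^2\,\mathrm d\gamma\,\mathrm d\gamma\Big)^{1/2}.
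$$

*Proof.* Define $\Phi,\Psi\colon\mathbb R^N\to L^2(\gamma)$ by $\Phi u=\langle u,x\rangle$ and $\Psi u=\langle u,z\rangle$. Put $S=(\Phi\Phi^*)^{1/2}$ and $T=(\Psi\Psi^*)^{1/2}$. By the singular value decomposition, the minimum equals $\operatorname{tr}S^2+\operatorname{tr}T^2-2\|\Psi^*\Phi\|_1$, where $\|\cdot\|_1$ is the trace norm. Polar decomposition gives $\|\Psi^*\Phi\|_1=\|TS\|_1\ge\operatorname{tr}(TS)$. The minimum is therefore at most
$$
\|S-T\|_{\mathrm{HS}}^2\le\|S^2-T^2\|_1\le\sqrt{2N}\,\|S^2-T^2\|_{\mathrm{HS}}.
$$
The first inequality is that of Powers & Størmer (1970, Lemma 4.1), and the second holds because the rank is at most $2N$. Finally, $S^2-T^2$ has the kernel $\langle x,x'\rangle-\langle z,z'\rangle$. $\square$

### Proof of Proposition 3.1

**1. A segment that only just fits.** For a unit tangent vector $v$ at an interior point, let $c_v$ be the geodesic with initial velocity $v$, kept constant once it meets the boundary. We claim that there are $L>0$, such a vector $v_0$, a coordinate neighborhood $U$ of $v_0$ in the unit tangent bundle, and a continuous function $\tau\colon U\to(0,L]$ with the following properties.

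- (i) The map $v\mapsto c_v(s)$ is Lipschitz on $U$, uniformly in $s\in[0,L]$.
- (ii) The curve $c_v$ is isometric on $[0,\tau(v)]$. If an isometry $[0,L]\hookrightarrow Z$ has initial velocity $v\in U$, then it equals $c_v$ and $\tau(v)=L$.
- (iii) We have $\tau(v_0)=L$, and $v_0$ is a limit of vectors with $\tau<L$.

Suppose first that $Z$ is closed. Circles are Blaschke, so $\dim Z\ge2$ and the unit tangent bundle is connected. Let $\tau$ be the cut time. It is continuous (do Carmo, 1992, Ch. 13), with minimum $\operatorname{inj}Z$ and maximum $L:=D$. The set $\{\tau=L\}$ is nonempty, closed and proper, hence not open. Any of its non-interior points serves as $v_0$.

Now suppose that $Z$ has a boundary, and let $q$ be a boundary point that is not a corner. Extend the metric across the boundary near $q$. Choose $L$ so small that geodesics of length at most $L$ near $q$ minimize in the extension. Follow the inward normal geodesic from $q$ for time $L$, and let $v_0$ be the reversed final velocity.

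By transversality, the time $T(v)$ at which $c_v$ meets the boundary is smooth near $v_0$. Put $\tau=\min\{T,L\}$. Then (i) and the first part of (ii) hold. Moving $v_0$ forward along its geodesic gives (iii). An isometry with initial velocity $v$ follows $c_v$ up to time $\tau(v)$. It cannot continue after meeting the boundary transversally, because a straight segment in a half-space chart would shorten the resulting corner. This completes (ii).

**2. Pinning the segment by two atoms.** Let $p$ be the foot point of $v_0$. Choose $0<a<L/4$ so that the ball of radius $4a$ around $p$ lies in the interior and is strongly convex, with $d^2$ smooth on it. Put
$$
\xi^0=\tfrac13\delta_0+\tfrac23\delta_a,\qquad m_v=(c_v)_\sharp\xi^0.
$$
The map $f(v)=(c_v(0),c_v(a))$ is an immersion near $v_0$. Weight the Riemannian metrics of the two factors of $Z\times Z$ by $1/3$ and $2/3$. Take $H$ and $B\subset U$ from Lemma A.1, with $B$ so small that $d(c_v(s),c_w(s))\le a/4$ for all $v,w\in B$ and $s\in[0,L]$. The only optimal plan between $m_v$ and $m_w$ then matches $c_v(s)$ with $c_w(s)$ for $s=0,a$. Thus $\mathrm W^2(m_v,m_w)=H(v,w)$.

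Let $\mathcal I$ be the set of isometries $[0,L]\hookrightarrow Z$. It is compact in the uniform topology and contains $c_{v_0}$. If $I\in\mathcal I$ and $I_\sharp\xi^0$ is close to $m_{v_0}$, then $(I(0),I(a))$ is close to $f(v_0)$, because the two weights differ. These two points determine the initial velocity $v$ of $I$ continuously. Hence $v$ is close to $v_0$, and (ii) gives $I=c_v$ and $\tau(v)=L$.

By (iii), we can choose $w\in B$ with $\tau(w)<L$ arbitrarily close to $v_0$. Every minimizer $I\in\mathcal I$ of $\mathrm W(I_\sharp\xi^0,m_w)$ satisfies $\mathrm W(I_\sharp\xi^0,m_{v_0})\le2\,\mathrm W(m_w,m_{v_0})$. We may therefore fix $w$ so that the minimizers are the curves $c_v$ with $v$ in a compact set
$$
K\subset\operatorname{int}B\cap\{\tau=L\}.
$$
Since $w\notin K$, the function $H(\cdot,w)$ has a constant value $4\kappa>0$ on $K$. Put $\nu^0=m_w$.

**3. A gain that survives perturbation.** For $\sigma\in\mathcal P([0,L]\times Z)$, define
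$$
J(c,\sigma)=\int d^2(c(s),z)\,\mathrm d\sigma(s,z),\qquad
E(\xi,\nu)=\min_{I\in\mathcal I,\ \sigma\in\Pi(\xi,\nu)}J(I,\sigma)=\min_{I\in\mathcal I}\mathrm W^2(I_\sharp\xi,\nu).
$$
Both functions are continuous. The minimizers for $(\xi^0,\nu^0)$ are the pairs $(c_v,\sigma^0)$ with $v\in K$ and $\sigma^0=(\mathrm{Id},c_w)_\sharp\xi^0$. By compactness and (ii), the following holds for every neighborhood $\mathcal V$ of $K\times\{\sigma^0\}$. If $(\xi,\nu)$ is close enough to $(\xi^0,\nu^0)$, then every minimizer has the form $(c_v,\sigma)$ with $v\in B$, $\tau(v)=L$ and $(v,\sigma)\in\mathcal V$.

Choose a continuous function $\chi\colon[0,L]\times Z\to[0,1]$ that equals $1$ on $\operatorname{supp}\sigma^0$ and vanishes unless $s\le2a$ and $d(z,p)\le3a$. Split $J=J_1+J_2$ by inserting the weights $\chi$ and $1-\chi$. For $v\in B$, write $v_t=(1-t)v+tw$ in the chart.

On the support of $\chi$, the integrand is smooth in $v$. Hence $\partial_tJ_1(c_{v_t},\sigma)$ is jointly continuous in $(t,v,\sigma)$. By Lemma A.1, it is at most $-4\kappa$ when $t=0$, $v\in K$ and $\sigma=\sigma^0$. So we can choose $t_0>0$ and $\mathcal V$ such that it is at most $-2\kappa$ on $[0,t_0]\times\mathcal V$. By (i),
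$$
|J_2(c_{v_t},\sigma)-J_2(c_v,\sigma)|\le Ct\int(1-\chi)\,\mathrm d\sigma,
$$
which is at most $\kappa t$ after shrinking $\mathcal V$. We obtain open neighborhoods $\mathcal U_1$ of $\xi^0$ and $\mathcal U_2$ of $\nu^0$ with the following property. For every $(\xi,\nu)\in\mathcal U_1\times\mathcal U_2$, some $v\in B$ with $\tau(v)=L$ satisfies
$$
\mathrm W^2\big((c_{v_t})_\sharp\xi,\nu\big)\le E(\xi,\nu)-\kappa t,\qquad0\le t\le t_0.
$$

Let $0<\ell<L$. By uniform continuity of $\tau$ on $B$, there is $t=t(\ell)\in(0,t_0]$, independent of $v$, with $\tau(v_t)\ge\ell$. The curve $c_{v_t}$ is $1$-Lipschitz, and it is isometric on $[0,\ell]$. The plan $(\mathrm{Id},c_{v_t})_\sharp\xi$ therefore has $G\le2L^2\,\xi((\ell,L])$.

If $\xi$ and $\nu$ have full support, then $E(\xi,\nu)=\mathrm{EW}^2(\mathbb X_1,\mathbb X_2)$, since the second isometry is invertible. Test $\mathrm{EW}_\lambda$ with $(c_{v_t})_\sharp\xi$ and $\nu$. With $\eta(\ell)=\kappa\,t(\ell)>0$, this yields
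$$
\Delta_\lambda\ge\eta(\ell)-2L^2\lambda\,\xi((\ell,L]).\tag{2}
$$
The function $\eta$ does not depend on $(\xi,\nu)\in\mathcal U_1\times\mathcal U_2$.

**4. Choice of the densities.** Fix $\nu\in\mathcal U_2$ with smooth positive density. Fix $\xi'\in\mathcal U_1$ with a smooth density vanishing near $L$. Put $\ell_k=(1-2^{-k})L$ for $k\ge1$. Given $r$, choose $0<\Lambda_k\uparrow\infty$ such that $r(\lambda)\le\eta(\ell_k)/2$ for all $\lambda\ge\Lambda_k$.

Let $\beta_k$ be a smooth probability density on $[0,L]$ that is positive exactly on $[0,\ell_k)$. Choose $\varepsilon_k>0$ with
$$
\sum_k\varepsilon_k=1,\qquad\sum_k\varepsilon_k\|\beta_k\|_{C^k}<\infty,\qquad\sum_{j>k}\varepsilon_j\le\frac{\eta(\ell_k)}{4L^2\Lambda_{k+1}}\quad\text{for all }k.
$$
For small $\varepsilon>0$, the measure $\xi=(1-\varepsilon)\xi'+\varepsilon\sum_k\varepsilon_k\beta_k\,\mathrm ds$ lies in $\mathcal U_1$. Its density is smooth, and it is positive on $[0,L)$. For large $k$ and $\lambda\in[\Lambda_k,\Lambda_{k+1}]$, inequality (2) gives $\Delta_\lambda\ge\eta(\ell_k)/2\ge r(\lambda)$. $\square$

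### Proof of Proposition 4.1

The set $Z$ lies in the unit sphere of $\mathbb R^N$ and is the common zero set of finitely many polynomials $p_j$ of degree at most two. The inner product is an injective $1$-Lipschitz function of $d$, and $d$ is bi-Lipschitz equivalent to the Euclidean distance. Identify $X$ with a subset of $Z$. Let $\gamma\in\Pi(\xi,\mu)$ realize $\delta=\mathrm{GW}(\mathbb X,\mu)\le D$.

**1. Spheres.** Lemma A.2 provides $Q\in\mathrm O(N)$ with
$$
\int|Qx-z|^2\,\mathrm d\gamma\le\sqrt{2N}\,\delta.\tag{3}
$$
On a sphere, $Q$ is an isometry of $Z$. This proves (1) with $R=2$ and a constant depending only on $n$.

**2. General case.** The map $Q$ in (3) need not send $X$ into $Z$, so we correct it. For $A\in\mathbb R^{N\times N}$, put
$$
F(A)=\big(A^{\mathsf T}A-\mathrm{Id},\ (p_j\circ A)_j\big).
$$
We regard $p_j\circ A$ as an element of the finite-dimensional subspace of $L^2(\xi)$ spanned by polynomials of degree at most two. Then $F$ is a polynomial map of degree two between Euclidean spaces, and $F(\mathrm{Id})=0$. Its zeros are the orthogonal maps sending $X$ into $Z$. Each of them restricts to an isometry $X\hookrightarrow Z$.

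Since the $p_j$ vanish on $Z$ and are Lipschitz on the unit ball, (3) gives $|F(Q)|^2\le C\delta$. Kurdyka & Spodzieja (2014) prove that a polynomial map $F$ of degree $k$ on $\mathbb R^M$ with nonempty zero set satisfies, for some $c>0$ and all $A$,
$$
|F(A)|\ge c\left(\frac{\operatorname{dist}(A,F^{-1}(0))}{1+|A|^2}\right)^{k(6k-3)^{M-1}}.
$$
With $k=2$ and $M=N^2$, we find a zero $Q_0$ such that $|Q-Q_0|\le C\delta^{1/R}$, where $R=4\cdot9^{N^2-1}$. Together with (3), this proves (1) with $I=Q_0|_X$.

**3. Real projective spaces.** Let $m=\dim\operatorname{span}X$. For $\mathbf x\in X^m$, $\mathbf z\in Z^m$ and any plan $\gamma$ with first marginal $\xi$, put
$$
e(\mathbf x,\mathbf z,\gamma)=\sum_{j,k}|d(x_j,x_k)-d(z_j,z_k)|+\sum_j\int|d(x_j,x)-d(z_j,z)|\,\mathrm d\gamma(x,z).
$$
We claim that, if $\mathbf x$ is a basis of $\operatorname{span}X$, there is $C(\mathbf x)<\infty$ with
$$
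\min_{I\colon X\hookrightarrow Z}\int|I(x)-z|^2\,\mathrm d\gamma\le C(\mathbf x)\,e(\mathbf x,\mathbf z,\gamma)\qquad\text{for all }\mathbf z,\gamma.\tag{4}
$$
The left side is bounded, so it suffices to treat small $e$. In proving (4), constants may depend on $\mathbf x$ and $\xi$.

Represent the $x_j$ and $z_j$ by unit vectors in $\mathbb R^{n+1}$, with Gram matrices $M_{\mathbf x}$ and $M_{\mathbf z}$. The absolute values of their entries are the cosines of the distances. Hence some matrix $M$, obtained from $M_{\mathbf x}$ by changing signs of entries, is within $e$ of $M_{\mathbf z}$. There are finitely many such $M$, and the Gram matrices of $m$ unit vectors in $\mathbb R^{n+1}$ form a closed set. For small $e$, the matrix $M$ must belong to this set.

Fix one realization of each such $M$, and let $y_1,\dots,y_m\in Z$ be the corresponding points. Applying an isometry of $Z$ to $\mathbf z$ and to the second coordinate of $\gamma$ changes neither side of (4). By Lemma A.2 in $\mathbb R^{n+1}$, we may thus assume $|y_j-z_j|^2\le Ce$ for all $j$.

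Since $d(y_j,y_k)=d(x_j,x_k)$, the linear map $T_M\colon\operatorname{span}X\to\mathbb R^N$ with $x_j\mapsto y_j$ preserves inner products. Write $x\in X$ as $\sum_jc_jx_j$, where the coefficients are bounded on $X$. For $z\in Z$, expand $|z-\sum_jc_jz_j|^2$ and subtract $|x-\sum_jc_jx_j|^2=0$. This gives
$$
\Big|z-\sum_jc_jz_j\Big|^2=2\sum_jc_j\big(\langle x,x_j\rangle-\langle z,z_j\rangle\big)+\sum_{j,k}c_jc_k\big(\langle z_j,z_k\rangle-\langle x_j,x_k\rangle\big).
$$
The $\gamma$-integral of the right side is at most $Ce$. Hence $\int|T_Mx-z|^2\,\mathrm d\gamma\le Ce$, and in particular $\int\operatorname{dist}^2(T_Mx,Z)\,\mathrm d\xi\le Ce$. The last integral takes only finitely many values as $M$ varies, so it vanishes for small $e$. Then $T_M|_X$ is an isometry into $Z$, and (4) follows.

The bases form a nonempty open subset of $X^m$, which has positive $\xi^{\otimes m}$-measure. So for some $C_0$, the bases with $C(\mathbf x)\le C_0$ have outer measure $\omega>0$. Return to the optimal plan $\gamma$. If the pairs $(x_j,z_j)$ are independent with law $\gamma$, the mean of $e$ is at most $m^2\delta$. Thus
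$$
\int\min_{\mathbf z}e(\mathbf x,\mathbf z,\gamma)\,\mathrm d\xi^{\otimes m}(\mathbf x)\le m^2\delta.
$$
By Markov's inequality, some basis with $C(\mathbf x)\le C_0$ has $\min_{\mathbf z}e\le2m^2\delta/\omega$. Now (4) gives (1) with $R=2$.

**4. The rate.** Let $\mu_1,\mu_2$ realize $\mathrm{EW}_\lambda$, and put $t=\max_i\mathrm{GW}(\mathbb X_i,\mu_i)^{1/R}$. By (1), we have $\mathrm{EW}\le\mathrm W(\mu_1,\mu_2)+Ct$. Both distances are at most $D$, so
$$
0\le\Delta_\lambda\le2DCt-\lambda t^{2R}.
$$
It follows that $t\le(2DC/\lambda)^{1/(2R-1)}$, and hence $\Delta_\lambda=O(\lambda^{-1/(2R-1)})$. $\square$

### Proof of Proposition 4.2

Equip $Z^m$ with the distance $\rho$ given by $\rho^2(\mathbf x,\mathbf y)=\frac1m\sum_kd^2(x_k,y_k)$. Between uniform measures on $m$ points, some optimal plan is a permutation. Hence $\mathrm{EW}=\rho(\mathbf x,\mathbf y)$ for suitably ordered isometric copies $\mathbf x,\mathbf y$ of the inputs.

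Suppose that a smooth curve $\mathbf x(t)$ through $\mathbf x$ changes all mutual distances by $O(|t|^R)$, and that $\rho^2(\mathbf x(t),\mathbf y)$ has nonzero derivative at $0$. Test $\mathrm{EW}_\lambda$ with the uniform measures on $\mathbf x(t)$ and $\mathbf y$. For small $t$ of the appropriate sign, we get $\Delta_\lambda\ge\kappa|t|-C\lambda|t|^{2R}$ with constants $\kappa,C>0$. The choice $|t|^{2R-1}=\kappa/(2C\lambda)$ gives
$$
\Delta_\lambda\ge c\,\lambda^{-1/(2R-1)}\qquad\text{for large }\lambda.\tag{5}
$$
We construct such curves with $R=2$ and with $R=2^n$.

**1. Three points.** Let $a=\operatorname{inj}(Z)/20$ and $X_1=\{-a,0,a\}$. Let $X_2\subset Z$ be a triple of diameter at most $a$ with strict triangle inequalities. Then $\mathrm{EW}\le2a$, so optimal tuples satisfy $y_k=\exp_{x_k}u_k$ with $|u_k|<4a$.

The points $x_k$ lie on a geodesic $c([-a,a])$. If all $u_k$ were tangent to it, the $y_k$ would lie on the minimizing segment $c([-5a,5a])$, which is impossible. So some $u_k$ has a normal component $u\ne0$. Move $x_k$ along $\exp_{x_k}(tu)$. By the first variation formula, its distances to the other two points change by $O(t^2)$, while its squared distance to $y_k$ has derivative $-2|u|^2$. Thus (5) holds with $R=2$.

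**2. A configuration in $\mathbb{CP}^n$.** We represent points by nonzero vectors of $\mathbb C^{n+1}$, so that $\cos d(u,u')=|\langle u,u'\rangle|/(|u||u'|)$. With the standard basis $e_0,\dots,e_n$, put
$$
b_j=e_0+e_j+e_{j+1}\quad(1\le j<n),\qquad b_n=2e_0+\mathrm ie_n,\qquad v(\theta)=e_0+\sum_{j=1}^n\mathrm e^{\mathrm i\theta_j}e_j.
$$
Let $P(\theta)=(e_0,\dots,e_n,b_1,\dots,b_n,v(\theta))\in Z^m$, where $m=2n+2$. Its mutual distances depend on $\theta$ only through $g_j(\theta)=|\langle v(\theta),b_j\rangle|^2$. Explicitly,
$$
g_j=1+4\cos^2\tfrac{\theta_{j+1}}2+4\cos\tfrac{\theta_{j+1}}2\,\cos\big(\theta_j-\tfrac{\theta_{j+1}}2\big)\quad(j<n),\qquad g_n=5+4\cos\big(\theta_n-\tfrac\pi2\big).\tag{6}
$$
Put $\theta_j^0=\pi/2^{n+1-j}$ and $\mathbf y(s)=P(\theta_1^0+s,\theta_2^0,\dots,\theta_n^0)$. The entries of $\mathbf y(0)$ are distinct. We take for $\mathbb X_1$ and $\mathbb X_2$ the uniform measures on $\mathbf y(0)$ and $\mathbf y(u)$, where $u>0$ is small and will be fixed in Step 4.

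**3. All isometric copies.** Let $\Gamma$ be the compact group of isometries induced by unitary and antiunitary maps. We claim that the tuples with the same mutual distances as $\mathbf y(s)$ form the set $\Gamma\mathbf y(s)\cup\Gamma\mathbf y(-s)$. By (6), all tuples in this set have those distances.

Conversely, take a tuple with those distances. Its first $n+1$ points are orthogonal, so we may assume that they are $e_0,\dots,e_n$. The distances to them determine the moduli of all coordinates. The copies of the $b_j$ are therefore
$$
e_0+\beta_je_j+\beta_j'e_{j+1}\quad(j<n),\qquad2e_0+\beta_ne_n,
$$
with $|\beta_j|=|\beta_j'|=1$. For $j\le n-2$, the distance between $b_j$ and $b_{j+1}$ forces $|1+\beta_j'\overline{\beta_{j+1}}|=2$, that is, $\beta_j'=\beta_{j+1}$. A diagonal unitary map thus restores $b_1,\dots,b_{n-1}$. If $n\ge2$, the distance between $b_{n-1}$ and $b_n$ then forces $|2+\beta_n|=\sqrt5$, that is, $\beta_n=\pm\mathrm i$. After complex conjugation if necessary, $\beta_n=\mathrm i$. If $n=1$, a diagonal unitary map achieves this directly.

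The last point is now $v(\theta)$ for some $\theta$, and the values $g_j(\theta)$ are prescribed. If $j=n$, or if $\theta_{j+1}=\theta_{j+1}^0$, then (6) shows that $g_j$ is a strictly increasing function of $\cos(\theta_j-\theta_j^0)$. Downward induction gives $\theta_j=\theta_j^0$ for $j\ge2$ and $\theta_1=\theta_1^0\pm s$, modulo $2\pi$. This proves the claim.

**4. A nonzero derivative.** By Step 3, $\mathrm{EW}$ is the smallest $\rho$-distance from $\mathbf y(u)$ or $\mathbf y(-u)$ to a reordering of the orbit $\Gamma\mathbf y(0)$. These reorderings are finitely many compact $\Gamma$-orbits, so each equals $\Gamma\mathbf y(0)$ or has positive distance from it. For small $u$, it follows that
$$
\mathrm{EW}=\rho\big(h\,\mathbf y(0),\mathbf y(s_u)\big)\qquad\text{with }h\in\Gamma,\quad s_u\in\{u,-u\}.
$$
As $u\to0$, we have $h\,\mathbf y(0)\to\mathbf y(0)$. The orbit map of a compact group is open onto the orbit, so we can choose $h\to\mathrm{Id}$.

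The map $f(h',s)=h'\,\mathbf y(s)$ on $\Gamma\times\mathbb R$ is an immersion at $(\mathrm{Id},0)$. Indeed, a vector in the kernel of its differential is given by a skew-Hermitian matrix and a real number. The matrix has all $e_j$ and $b_j$ as eigenvectors. It is therefore scalar and represents zero in the Lie algebra of $\Gamma$. The real number then vanishes because $\mathbf y'(0)\ne0$.

Fix $u$ so small that Lemma A.1 applies to the distinct points $(h,0)$ and $(\mathrm{Id},s_u)$. It shows that $\rho^2(f(\cdot),\mathbf y(s_u))$ has nonzero differential at $(h,0)$. The derivative along $\Gamma$ vanishes by minimality. Hence
$$
\partial_s\,\rho^2\big(h\,\mathbf y(s),\mathbf y(s_u)\big)\big|_{s=0}\ne0.\tag{7}
$$

**5. Repeated squaring.** For $j<n$, formula (6) gives
$$
\partial_{\theta_j}g_j(\theta^0)=0,\qquad\partial_{\theta_{j+1}}g_j(\theta^0)=-2\sin\theta_{j+1}^0-2\sin\tfrac{\theta_{j+1}^0}2\ne0.
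$$
Put $\theta_1(t)=\theta_1^0+t$. By the implicit function theorem, we can successively define smooth functions $\theta_2(t),\dots,\theta_n(t)$ with $\theta(0)=\theta^0$ and $g_j(\theta(t))=g_j(\theta^0)$ for all $j<n$. They satisfy
$$
\theta_{j+1}(t)-\theta_{j+1}^0=O\big((\theta_j(t)-\theta_j^0)^2\big).
$$
Consequently, $\theta_n(t)-\theta_n^0=O(|t|^{2^{n-1}})$ and $g_n(\theta(t))-g_n(\theta^0)=O(|t|^{2^n})$.

Along $\mathbf x(t)=h\,P(\theta(t))$, only the distance between the copies of $v$ and $b_n$ changes. At $t=0$, its squared cosine is $9/(5(n+1))\in(0,1)$. It therefore depends smoothly on $g_n$ and changes by $O(|t|^{2^n})$. Moreover, $\mathbf x(t)$ and $h\,\mathbf y(t)$ have the same velocity at $0$. By (7), the bound (5) holds with $R=2^n$. $\square$

### Proof of Proposition 5.1

Represent admissible spaces by measures on $Z$, and put
$$
\overline{\mathrm W}(\mu,\nu)=\min_{h\in\operatorname{Iso}(Z)}\mathrm W(h_\sharp\mu,\nu).
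$$
This function is continuous, satisfies the triangle inequality, and vanishes exactly on pairs in the same orbit. It equals $\mathrm{EW}$ when both measures have full support.

**1. Homogeneous targets.** Assume statement 1. Then $\mathrm{EW}=\overline{\mathrm W}$ for all pairs, and the orbits are the isomorphism classes. This gives statement 2, which implies statement 3.

For statement 4, take $\lambda_k\to\infty$ and arbitrary inputs $\xi_1^k,\xi_2^k$, with minimizers $\mu_1^k,\mu_2^k$ of $\mathrm{EW}_{\lambda_k}$. Pass to a subsequence along which $\xi_i^k\to\xi_i$ and $\mu_i^k\to\mu_i$ weakly. Since $\lambda_k\mathrm{GW}^2(\xi_i^k,\mu_i^k)\le D^2$, the limits $\xi_i$ and $\mu_i$ are isomorphic and so lie in the same orbit. Therefore
$$
\liminf_k\mathrm{EW}_{\lambda_k}(\xi_1^k,\xi_2^k)\ge\mathrm W(\mu_1,\mu_2)\ge\overline{\mathrm W}(\xi_1,\xi_2)=\lim_k\mathrm{EW}(\xi_1^k,\xi_2^k).
$$
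Thus no such sequence of gaps stays bounded away from zero, which proves statement 4.

**2. Other targets.** Suppose that an isometry $I\colon A\hookrightarrow Z$ with $A\subset Z$ does not extend. Let $\mu$ be a probability measure with pairwise distinct positive weights on a finite or countable dense subset of $A$, and put $\nu=I_\sharp\mu$. Then $\mu$ and $\nu$ are isomorphic. Any $h\in\operatorname{Iso}(Z)$ with $h_\sharp\mu=\nu$ would agree with $I$ on all atoms, and hence on $A$. So $\overline{\mathrm W}(\mu,\nu)>0$.

Fix $\zeta\in\mathcal P(Z)$ of full support. Put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\zeta$ and $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\zeta$. As $\varepsilon\to0$,
$$
\mathrm{EW}(\mu_\varepsilon,\nu_\varepsilon)=\overline{\mathrm W}(\mu_\varepsilon,\nu_\varepsilon)\to\overline{\mathrm W}(\mu,\nu)>0.
$$
On the other hand, both $\mathrm{EW}(\mu_\varepsilon,\mu)$ and $\mathrm{EW}(\mu,\nu_\varepsilon)=\mathrm{EW}(\nu,\nu_\varepsilon)$ are at most $D\sqrt\varepsilon$. So statement 3 fails.

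Testing with $\mu_1=\mu_2=\mu$ gives $\mathrm{EW}_\lambda^2(\mu_\varepsilon,\nu_\varepsilon)\le8\lambda D^2\varepsilon$. Hence, for every $\lambda$, the supremum of $\Delta_\lambda$ over admissible pairs is at least $\overline{\mathrm W}^2(\mu,\nu)$. So statement 4 fails as well.

**3. Manifolds.** Round spheres are all-set-homogeneous, because a map between subsets that preserves inner products extends to an orthogonal map. Conversely, a theorem of Busemann and Tits states that a nontrivial locally compact length space in which all isometries between sets of at most three points extend is a Euclidean space, a hyperbolic space, a round sphere or a circle (see Lebedeva & Petrunin, 2022, Section 1). The compact ones are the round spheres $\mathbb S^n$, $n\ge1$. $\square$
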